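# A Short Proof of Fast Rates for Exp-concave Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Koren and Levy that regularized Empirical Risk Minimization (ERM) with smooth and exp-concave losses in $d$ dimensions has expected excess loss $O(d/n)$. We give an elementary, self-contained proof whose main step is one application of the Cauchy–Schwarz inequality to a matrix of rank at most $d$. The proof uses no local norms, inverts no matrices, and treats all sample points alike. It covers the full generality of the original theorem, with a smaller constant and without the term that depends on the range of the loss.

## 1 Introduction

Exp-concave losses, such as the squared, logistic and portfolio losses on suitable bounded domains, can be learned at a fast rate even though they may be flat in most directions. Koren and Levy [7] showed that, when the losses are also smooth, this rate is attained by lightly regularized ERM. For $\alpha$-exp-concave and $\beta$-smooth losses ($\beta \ge 1$) of range $C$, and a regularizer of range $B$, their theorem bounds the expected excess loss on $n$ samples in $d$ dimensions by

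$$\frac{24\beta d}{\alpha n}+\frac{100Cd}{n}+\frac{B}{n}. \tag{1}$$

Their proof estimates the effect of deleting each sample point. It starts from a quadratic lower bound for exp-concave functions, builds a separate local norm for every deleted point, and applies a perturbation lemma in that norm. To add up the resulting estimates, it sets aside the points of high leverage and compares the remaining norms through the Sherman–Morrison formula.

In this paper we show that these steps can be avoided. We keep the reduction to average leave-one-out stability, but bound the effect of all the deletions at once. Consider the matrix $A$ whose $(i,j)$ entry is $\alpha$ times the first-order change in the $j$th loss when the $i$th point is deleted. Its trace controls the stability, and its rank is at most $d$ because its entries are inner products in $\mathbb{R}^d$. Optimality and exp-concavity show that the squared length of each row is at most four times its diagonal entry. Hence

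$$(\operatorname{tr}A)^2\;\le\; d\,\|A\|_F^2\;\le\;4d\operatorname{tr}A,$$

so $\operatorname{tr}A\le 4d$. This gives the bound $6\beta d/(\alpha n)+B/n$, which implies (1).

### 1.1 Related Work

The closest work is that of Koren and Levy [7]. We take from it the use of *average* leave-one-out stability, which builds on Bousquet and Elisseeff [3] and Shalev-Shwartz et al. [10], and the idea of controlling the smoothness remainder through the regularizer. Our other tools are also classical. Adding two optimality conditions is a standard perturbation argument. The tangent inequality for $e^{-\alpha f}$ is the starting point of the quadratic lower bound of Hazan et al. [5]. The inequality between trace, rank and Frobenius norm is well known in combinatorics (see, e.g., Alon [2]), and here it takes over the role of the sum of leverage scores in [7]. Our contribution is the observation that the matrix $A$ satisfies the row inequality above.

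Several later papers give other analyses, though none of those known to us yields (1) in its full generality. Gonen and Shalev-Shwartz [4] found a short proof by preconditioning that needs neither smoothness nor regularization, and Agarwal and Gonen [1] used ridge leverage scores to obtain bounds in terms of the effective dimension. Both treat only generalized linear models with a strongly convex, Lipschitz scalar loss. Our argument also recovers the ERM bound of [4] in a few lines (Remark 7).

The covering arguments of Mehta [8] and Yang et al. [12] give high-probability bounds for ERM at the cost of a $\log n$ factor. Puchkin and Zhivotovskiy [9] remove this factor by chaining, under a stronger curvature assumption. Exp-concavity itself entered learning theory through the work of Kivinen and Warmuth [6].

## 2 Setup and Main Results

Let $\mathcal{W}\subseteq\mathbb{R}^d$ be closed and convex, and let $Z$ be a random element of a space $\mathcal{Z}$. The objective is $F(w)=\mathbb{E}[f(w,Z)]$. Given independent copies $z_1,\ldots,z_n$ of $Z$, the regularized ERM estimator is

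$$\widehat{w}=\operatorname*{arg\,min}_{w\in\mathcal{W}}\Big\{\frac1n\sum_{i=1}^n f(w,z_i)+\frac1nR(w)\Big\}. \tag{2}$$

A function $g$ on $\mathcal{W}$ is *$\alpha$-exp-concave*, for $\alpha>0$, if $e^{-\alpha g}$ is concave. It is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz in the Euclidean norm $\|\cdot\|$. In that case, integration along a segment gives

$$g(y)-g(x)\le\nabla g(x)\cdot(y-x)+\frac\beta2\|y-x\|^2\qquad(x,y\in\mathcal{W}). \tag{3}$$

The regularizer $R$, which need not be differentiable, is *1-strongly convex* if for all $x,y\in\mathcal{W}$ and $t\in[0,1]$,

$$R\big(x+t(y-x)\big)-R(x)\le t\big(R(y)-R(x)\big)-\frac{t(1-t)}2\|y-x\|^2. \tag{4}$$

As in [7], we take the problem to be well defined: $F$ is finite, the minimum in (2) is attained, and all quantities under an expectation are measurable.

**Theorem 1.** *Suppose that $f(\cdot,z)$ is $\alpha$-exp-concave and $\beta$-smooth on $\mathcal{W}$ for every $z$. Suppose also that $R$ is 1-strongly convex, with $|R(w)-R(w')|\le B$ for all $w,w'\in\mathcal{W}$. Then the estimator (2) satisfies*

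$$\mathbb{E}[F(\widehat{w})]-\inf_{w\in\mathcal{W}}F(w)\;\le\;\frac{(2\beta+4)\,d}{\alpha(n+1)}+\frac{B}{n+1}.$$

Under the standing assumption $\beta\ge1$ of [7], we have $2\beta+4\le6\beta$. Theorem 1 therefore implies their bound (1), for the same estimator and for every value of $C$.

### 2.1 Results for the Squared Loss

Let $f(w;x,y)=\frac12(w\cdot x-y)^2$, where $\|x\|\le1$, $|y|\le D$ and $\mathcal{W}=\{w:\|w\|\le D\}$. This loss is 1-smooth. Since $|w\cdot x-y|\le2D$, we have $\nabla f\,\nabla f^{\mathsf T}\preceq4D^2\,\nabla^2f$, so it is exp-concave with $\alpha=1/(4D^2)$. The regularizer $\frac12\|w\|^2$ has $B=D^2/2$, and substituting these values gives the following.

**Corollary 2.** *In this setting, the estimator (2) with $R(w)=\frac12\|w\|^2$ has expected excess loss at most $25D^2d/(n+1)$.*

For lower bounds in this setting, see Shamir [11].

## 3 Proof of Theorem 1

We first reduce the theorem to a deterministic stability bound. Take $m=n+1$ sample points, write $f_j=f(\cdot,z_j)$, and define

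$$\bar w=\operatorname*{arg\,min}_{w\in\mathcal{W}}\Big\{\sum_{j=1}^m f_j(w)+R(w)\Big\},\qquad \widehat{w}_i=\operatorname*{arg\,min}_{w\in\mathcal{W}}\Big\{\sum_{j\ne i}f_j(w)+R(w)\Big\}.$$

Thus $\widehat{w}_i$ is the estimator (2) computed from the $n$ points other than $z_i$.

**Theorem 3** (average leave-one-out stability). *Every sequence $z_1,\ldots,z_m\in\mathcal{Z}$ satisfies*

$$\sum_{i=1}^m\big(f_i(\widehat{w}_i)-f_i(\bar w)\big)\le\frac{(2\beta+4)\,d}{\alpha}.$$

*Proof of Theorem 1.* Fix $w^\star\in\mathcal{W}$. The definition of $\bar w$ gives $\sum_if_i(\bar w)\le\sum_if_i(w^\star)+B$, so by Theorem 3,

$$\sum_{i=1}^m\big(f_i(\widehat{w}_i)-f_i(w^\star)\big)\le\frac{(2\beta+4)\,d}{\alpha}+B.$$

For an i.i.d. sample, $\widehat{w}_i$ is independent of $z_i$ and has the same distribution as $\widehat{w}$. Each term on the left therefore has expectation $\mathbb{E}[F(\widehat{w})]-F(w^\star)$.¹ Take expectations and divide by $m$. $\square$

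It remains to prove Theorem 3. We begin with the only step that involves the dimension.

### 3.1 Rank and Trace

**Lemma 4.** *Let $A=(a_{ij})$ be a real square matrix of rank at most $d$, and let $c>0$. If $\sum_ja_{ij}^2\le c\,a_{ii}$ for every $i$, then $\operatorname{tr}A\le cd$.*

*Proof.* Let $P$ be the orthogonal projection onto the column space of $A$. Then $A=P^{\mathsf T}A$ and $\|P\|_F^2=\operatorname{tr}P\le d$. By the Cauchy–Schwarz inequality for the Frobenius inner product,

$$(\operatorname{tr}A)^2=\big(\operatorname{tr}(P^{\mathsf T}A)\big)^2\le d\sum_{i,j}a_{ij}^2\le cd\operatorname{tr}A.\qquad\square$$

### 3.2 Average Stability Analysis

Exp-concavity enters through the next lemma. It says that if the slope of a loss changes little along a segment, then the slope itself is small.

**Lemma 5.** *Let $g$ be differentiable and $\alpha$-exp-concave on $\mathcal{W}$. For $x,y\in\mathcal{W}$, set*

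$$a=\alpha\nabla g(x)\cdot(y-x),\qquad\delta=\alpha\big(\nabla g(y)-\nabla g(x)\big)\cdot(y-x).$$

*Then $a<1$ and $\delta\ge0$. If moreover $\delta\le1$, then $a^2\le3\delta$.*

*Proof.* The concave function $e^{-\alpha g}$ lies below its tangents at $x$ and at $y$. With $r=e^{-\alpha(g(y)-g(x))}>0$, this gives

$$r\le1-a,\qquad 1/r\le1+a+\delta.$$

The first inequality shows that $a<1$. Multiplying the two gives $a^2\le\delta(1-a)$, so $\delta\ge0$. If $\delta\le1$, then $a^2\le1-a$, which forces $a>-2$. Hence $a^2\le\delta(1-a)\le3\delta$. $\square$

We also recall the first-order optimality condition. If $g$ is differentiable and $x$ minimizes $g+R$ over $\mathcal{W}$, then

$$\nabla g(x)\cdot(y-x)+R(y)-R(x)\ge\tfrac12\|y-x\|^2\qquad(y\in\mathcal{W}). \tag{5}$$

To see this, compare the values of $g+R$ at $x$ and at $x+t(y-x)$, apply (4), divide by $t$, and let $t\downarrow0$.

*Proof of Theorem 3.* Let $u_i=\widehat{w}_i-\bar w$, and set

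$$a_{ij}=\alpha\nabla f_j(\bar w)\cdot u_i,\qquad\delta_{ij}=\alpha\big(\nabla f_j(\widehat{w}_i)-\nabla f_j(\bar w)\big)\cdot u_i.$$

These are the quantities of Lemma 5 for $g=f_j$, $x=\bar w$ and $y=\widehat{w}_i$. The matrix $A=(a_{ij})$ is the product of an $m\times d$ matrix and a $d\times m$ matrix, so its rank is at most $d$.

Fix $i$. Condition (5) at $\bar w$ and at $\widehat{w}_i$ gives

$$\begin{aligned}\sum_{j=1}^m\nabla f_j(\bar w)\cdot u_i+R(\widehat{w}_i)-R(\bar w)&\ge\tfrac12\|u_i\|^2,\\ -\sum_{j\ne i}\nabla f_j(\widehat{w}_i)\cdot u_i+R(\bar w)-R(\widehat{w}_i)&\ge\tfrac12\|u_i\|^2.\end{aligned}$$

Adding these and multiplying by $\alpha$, we obtain

$$\alpha\|u_i\|^2+\sum_{j\ne i}\delta_{ij}\;\le\;a_{ii}. \tag{6}$$

By Lemma 5, every term on the left is nonnegative and $a_{ii}<1$. Hence $a_{ii}$ and all $\delta_{ij}$ with $j\ne i$ lie in $[0,1)$, and the last part of that lemma gives

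$$\sum_{j=1}^m a_{ij}^2\;\le\;a_{ii}+3\sum_{j\ne i}\delta_{ij}\;\le\;4a_{ii}.$$

Lemma 4 now shows that $\operatorname{tr}A\le4d$. Finally, by (3) and (6),

$$f_i(\widehat{w}_i)-f_i(\bar w)\;\le\;\frac{a_{ii}}\alpha+\frac\beta2\|u_i\|^2\;\le\;\Big(1+\frac\beta2\Big)\frac{a_{ii}}\alpha .$$

Summing over $i$ proves the theorem. $\square$

This completes the proof of Theorem 1. The following two remarks compare it with earlier arguments.

**Remark 6** (the quadratic lower bound). Lemma 5 replaces the inequality $g(y)-g(x)\ge s+\frac\sigma2s^2$, where $s=\nabla g(x)\cdot(y-x)$. In Hazan et al. [5], the coefficient $\sigma$ depends on $\alpha$ and on bounds for the gradient and the diameter. Lemma 7 of [7] restates the inequality with $\sigma$ depending only on $\alpha$ and the range $C$, and in that form it can fail. For example, $g(x)=-\log(1+\sqrt x)$ is smooth and 1-exp-concave on $[\varepsilon,1]$, with range at most $\log2$. Yet for $x=\varepsilon$ and $y=1$ we have $g(y)-g(x)<0$, while $s\to-\infty$ as $\varepsilon\downarrow0$. Our proof needs no a priori bound on the slopes, because (6) bounds all those that it uses. In particular, the bound (1) holds as stated.

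**Remark 7** (generalized linear models). Lemma 4 also handles the setting of Gonen and Shalev-Shwartz [4]. There $\mathcal{W}$ is compact, $R=0$, and $f_j(w)=\phi_j(x_j\cdot w)$ with $|\phi_j'|\le\rho$ and $\phi_j''\ge\mu>0$. Choose any minimizers $\bar w$ and $\widehat{w}_i$, and this time put $a_{ij}=\nabla f_j(\widehat{w}_j)\cdot u_i$. This matrix again has rank at most $d$. The optimality conditions $\sum_j\nabla f_j(\bar w)\cdot u_i\ge0$ and $\sum_{j\ne i}\nabla f_j(\widehat{w}_i)\cdot u_i\le0$ give the last step in

$$\frac{\mu}{\rho^2}\sum_ja_{ij}^2\;\le\;\mu\sum_j(x_j\cdot u_i)^2\;\le\;\sum_j\big(\nabla f_j(\widehat{w}_i)-\nabla f_j(\bar w)\big)\cdot u_i\;\le\;a_{ii}.$$

Convexity and Lemma 4 then yield $\sum_i(f_i(\widehat{w}_i)-f_i(\bar w))\le\operatorname{tr}A\le\rho^2d/\mu$. As in the proof of Theorem 1, unregularized ERM has expected excess loss at most $\rho^2d/(\mu(n+1))$, which is half the bound of [4].

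## 4 Conclusions and Open Problems

We have derived the fast rate of regularized exp-concave ERM from two tangent inequalities, two optimality conditions and a rank bound. The Euclidean norm appears only through (3) and (4). Theorem 1 therefore holds with the same constants whenever these two inequalities hold in a common norm on $\mathbb{R}^d$.

Our argument does not settle the two questions raised in [7]. The first is the role of smoothness. The bound $\operatorname{tr}A\le4d$ holds for all differentiable exp-concave losses, and $\beta$ enters only in the last display of the proof of Theorem 3. It would be interesting to know how far the assumption can be weakened at that step. The second is concentration. We do not know whether an equally short argument gives a bound of order $(d+\log(1/\eta))/n$ with probability $1-\eta$ under the assumptions of Theorem 1.

## Footnotes

¹ These expectations are finite even though no bound on the loss was assumed. Taking $t=\frac12$ in (4) gives $\|y-x\|^2\le8B$ on $\mathcal{W}$. Then (3) and the inequality $a<1$ of Lemma 5 give $|f(y,z)-f(x,z)|\le1/\alpha+4\beta B$.
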